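\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{On the Nonexistence of an $\ell_p$ Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear state-space model with Gaussian noise, the primal-dual method of multipliers (PDMM) on a growing chain graph reproduces the Kalman filter, so that one vector and one matrix summarize the past. We ask whether any recursive method can do the same, even approximately, when the $\ell_2$ noise cost is replaced by an $\ell_p$ cost. We first show that this is impossible for every $p\in[1,\infty]$ other than $2$. Over $T$ time steps, a filter whose estimate is within a constant factor of optimal needs $T^{1-o(1)}$ bits of memory, already in state dimension $n=(\log T)^{O(\log\log T)}$. We then show that the errors made by compressing the past must accumulate. With $n^\lambda$ bits, in a wide range of parameters, the best approximation ratio lies between $T^{\Omega(1/(\lambda\log\lambda))}$ and $T^{O(1/\lambda)}$. For Laplace noise and for bounded noise we determine the exponent asymptotically: it is $1/(2\lambda)$.
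\end{abstract}

\section{Introduction}

State estimators in tracking, navigation and control must process a growing record of measurements without storing it. For a linear model with Gaussian noise, the Kalman filter \cite{Kalman} does so exactly, with $O(n^2)$ numbers for a state of dimension $n$. Many applications call for other noise models, such as Laplace or Huber noise for outliers and jumps \cite{Aravkin}, or bounded noise for guaranteed estimation \cite{Schweppe}. The maximum likelihood (ML) problem is then convex but not quadratic.

Several methods imitate the Kalman filter in this setting. Moving horizon estimation \cite{Rao} keeps a window of recent data and approximates the \emph{arrival cost}, the function of the state that accounts for older data. The Bellman filter \cite{Lange} fits a quadratic function at every step. Set-membership methods propagate ellipsoids \cite{Schweppe} or zonotopes \cite{Kuhn}, and the accumulation of their errors is known as the wrapping effect. Short windows can be justified when the problem forgets its past quickly \cite{Hamam}. The exactness of the Kalman filter needs no such property.

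Zhang, Kleijn and Heusdens \cite{ZKH} derived the Kalman filter from the primal-dual method of multipliers (PDMM) \cite{PDMM}. They showed that suitable weighting matrices make PDMM terminate for quadratic costs on a tree, and that on a growing chain its messages and weights are the Kalman estimates and covariances. PDMM accepts arbitrary convex costs, and \cite{ZKH} closes by asking how to tune it for them. On the growing chain, the ideal outcome would be a Kalman filter for non-Gaussian noise.

Known results leave room for such a filter. Classical theorems on the nonexistence of finite-dimensional filters, such as \cite{HMS}, concern exact computation. Without process noise, our problem is $\ell_p$ regression on a stream. For each fixed $p<\infty$ it can be solved within a factor $1+\epsilon$ from polynomially many sampled rows \cite{BLM,WY23}, and the known memory lower bounds are accordingly polynomial \cite{LWW}. For $p=\infty$, polynomial memory gives a factor $O(\sqrt{n\log T})$ over $T$ steps \cite{WY22}.

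In this work, we show that process noise changes the answer. For every $p\neq2$, a filter with a constant approximation ratio needs $T^{1-o(1)}$ bits in dimension $n=(\log T)^{O(\log\log T)}$ (Theorem~\ref{thm:memory}). In terms of the dimension, this is $\exp(\exp(\Omega(\sqrt{\log n})))$ bits. The bound allows randomization and unlimited computation. It holds even if the model and the measurement values are known in advance, and the filter only learns at each step whether one scalar measurement is missing, as with intermittent observations \cite{Sinopoli}. The whole record then consists of $T$ bits.

We next ask what a smaller memory of $n^\lambda$ bits can achieve. A hierarchy of quadratic messages attains the ratio $T^{O(1/\lambda)}$ (Theorem~\ref{thm:upper}). We prove that a power of $T$ is unavoidable, that this exponent is optimal up to a factor $O(\log\lambda)$, and that the hierarchy has the asymptotically optimal exponent for $p=1$ and $p=\infty$ (Theorem~\ref{thm:ratio}).

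We note that the proofs borrow from two other fields. The upper bound is the merge-and-reduce scheme \cite{BS}, and is close to the cascade of \cite{Kuhn}. The lower bound uses the standard entropy argument for the index problem \cite{KNR} and a one-pass XOR lemma, compare \cite{AV}. The cost in Section~\ref{sec:assembly} is the $\ell_p$ factorization norm \cite{Kwapien}. Linking averages of characters by cheap steps is an idea from the work of Enflo and Davie on the approximation problem \cite{Enflo,Davie}, and summable steps between orbits appear in \cite{LdlS}. To our knowledge, the low-rank assembly of Proposition~\ref{prop:assembly}(i) and the resulting bounds for filters are new.

Section~\ref{sec:def} defines the problem, and Section~\ref{sec:upper} gives the upper bound. Section~\ref{sec:assembly} contains the main construction. Section~\ref{sec:lower} turns it into lower bounds and applies them to PDMM, and Section~\ref{sec:conclusion} concludes.

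\section{Problem Definition}
\label{sec:def}

\subsection{Notations}

We fix $p\in[1,\infty]$ and let $1/p+1/p'=1$, with $1/\infty=0$. Constants may depend on $p$ only. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $e_a$ for a standard basis vector. The $a$th entry of a real vector $w$ is $w(a)$. We write $[M]=\{1,\ldots,M\}$, and $\log$ has base two. The horizon $T$ is assumed to exceed a sufficiently large constant, and $n\le T$.

\subsection{Estimation over a growing chain graph}

Consider the time-varying model
\begin{align}
z_{l+1}=F_lz_l+G_lu_l,\qquad y_l=H_lz_l+v_l,\qquad l=0,\ldots,T-1, \label{equ:model}
\end{align}
with $z_l\in\R^n$ and $z_0=0$. We call the sequence $(F_l,G_l,H_l,y_l)_{l<T}$ the \emph{record}. Its arrival cost is
\begin{align}
V(z)=\min\big\{\|(u_0,\ldots,u_{T-1},v_0,\ldots,v_{T-1})\|_p \;:\; (\ref{equ:model})\textrm{ holds and }z_T=z\big\}, \label{equ:arrival}
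\end{align}
and $V^\star=\min_zV(z)$. For $p<\infty$, minimizing $V$ gives the last state of the ML trajectory under independent noise entries with density proportional to $\exp(-|t|^p)$. This is a decomposable convex problem on a chain: node $l$ holds $(u_l,z_l)$ and the cost $\|u_l\|_p^p+\|y_l-H_lz_l\|_p^p$, and the dynamics are the edge constraints. For $p=\infty$, the sublevel sets of $V$ are the state sets of set-membership estimation.

We restrict the dynamic range, so that numerical precision cannot be the source of a lower bound.

\begin{assumption}
\label{ass:range}
Each $G_l$ is $n\times n$ and each $H_l$ is $(n+1)\times n$, with all singular values in $[T^{-6},T^6]$. Moreover $\|F_l\|,\|y_l\|\le T^6$ and $V^\star\ge1$.
\end{assumption}

\subsection{Recursive filters}

A \emph{filter with $S\ge1$ bits} has the form
\begin{align}
\sigma_{l+1}=\Phi_l(\sigma_l,F_l,G_l,H_l,y_l)\in\{0,1\}^S,\qquad \hat z=\Psi(\sigma_T). \label{equ:filter}
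\end{align}
The maps and the initial memory are arbitrary. They may be drawn at random, independently of the record. The filter has \emph{ratio} $\alpha$ if, for each record satisfying Assumption~\ref{ass:range}, we have $V(\hat z)\le\alpha V^\star$ with probability at least $2/3$. We let $\alpha_p(n,T,S)$ be the infimum of the achievable ratios.

\section{Filters with Quadratic Messages}
\label{sec:upper}

For $p=2$, eliminating a state from a quadratic cost leaves a quadratic cost, so a single message suffices. For other $p$, one can restore the quadratic form at a loss of a factor $O(\sqrt n)$. Doing so at every step could incur this loss $T$ times. Merging messages in a hierarchy of depth $h$ incurs it only $h$ times.

\begin{theorem}
\label{thm:upper}
For every $p$ and every integer $h\ge1$, there is a deterministic filter with ratio $(2\sqrt n)^h$ and $O(h^2T^{1/h}n^2\log T)$ bits. For $p=2$, there is one with ratio $1+O(1/T)$ and $O(n^2\log T)$ bits.
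\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Low-Rank Assembly of the Identity Matrix}
\label{sec:assembly}

For the lower bound, we want a system that can carry any one of $M$ signals from its own entry time to the final time. The obvious system has one state coordinate per signal, and corresponds to building the identity matrix from the terms $e_ae_a^\top$. In this section, we show that for $p\ne2$ cheap corrections keep the rank, and hence the state dimension, far below $M$.

\subsection{Costs and assemblies}

A list of terms $w_tc_t^\top$, with real vectors indexed by a finite set, has \emph{cost at most $\epsilon$} if
\begin{align}
\|(w_t(a))_t\|_{p'}\;\|(c_t(b))_t\|_p\le\epsilon\qquad\textrm{for all }a,b. \label{equ:cost}
\end{align}
By moving a common scalar between the $w_t$ and the $c_t$, we can \emph{balance} the list, so that the two norms are at most $\epsilon^{1/p'}$ and $\epsilon^{1/p}$. Concatenating balanced lists adds their cost bounds.

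\begin{definition}
An \emph{$(M,m,\epsilon)$-assembly} is an ordered list of at most $mM$ terms $w_tc_t^\top\in\R^{M\times M}$ such that:
\begin{enumerate}
\item $M$ of the terms are the \emph{units} $e_ae_a^\top$, with $w_t=c_t=e_a$, one for each $a\in[M]$;
\item the remaining terms, the \emph{corrections}, have cost at most $\epsilon$;
\item every initial partial sum has rank at most $m$, and all diagonal entries of the total sum equal one.
\end{enumerate}
\end{definition}

\subsection{An almost invariant distribution with small support}

Let $p\neq2$, $\vartheta=|1/2-1/p|$ and $s=\lceil2/\vartheta\rceil+1$. Let $\F$ be the field with $k$ elements, where $k\ge16$ is a power of two, and let $\chi:\F\to\{\pm1\}$ be a nontrivial additive character. For a probability distribution $\mu$ on $\F^d$, define
\begin{align}
\hat\mu(a)=\sum_{\gamma\in\F^d}\mu(\gamma)\chi(\gamma\cdot a),\qquad K_\mu(a,b)=\hat\mu(a-b). \nonumber
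\end{align}
The real matrix $K_\mu$ has unit diagonal, and its rank is at most the size of the support of $\mu$. Spaces of matrices over $\F$ are treated as spaces $\F^d$.

We write $\mu\approx\nu\;[\epsilon,J]$ if $K_\mu-K_\nu$ is the sum of a list of at most $J$ terms with cost at most $\epsilon$. This relation is symmetric. For random variables, it refers to their laws.

\begin{lemma}
\label{lemma:rules}
Let $q=\max(p,p')$.
\begin{enumerate}
\item[(a)] If $\mu\approx\nu\;[\epsilon,J]$ and $\nu\approx\nu'\;[\epsilon',J']$, then $\mu\approx\nu'\;[\epsilon+\epsilon',J+J']$.
\item[(b)] If $\mu_i\approx\nu_i\;[\epsilon,J]$ for $i\in[I]$, then mixtures with the same weights are related with parameters $[\epsilon,IJ]$.
\item[(c)] The relation is preserved when one affine map $\F^d\to\F^{d'}$ is applied to both sides.
\item[(d)] Any $\mu,\nu$ on $\F^d$ satisfy $\mu\approx\nu\;[\|\hat\mu-\hat\nu\|_q,k^d]$, where the norm uses counting measure.
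\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b), balance and concatenate the lists, in (b) after multiplying each by its weight. In (c), the image of $\mu$ under $\gamma\mapsto\gamma_0+P\gamma$ has the matrix $\chi(\gamma_0\cdot a)\chi(\gamma_0\cdot b)K_\mu(P^\top a,P^\top b)$. Neither the signs nor the substitution affect (\ref{equ:cost}). In (d), each row and each column of $D=K_\mu-K_\nu$ is a permutation of $\hat\mu-\hat\nu$. The lists $D=\sum_te_t(D^\top e_t)^\top$ and $D=\sum_t(De_t)e_t^\top$ thus have costs $\|\hat\mu-\hat\nu\|_p$ and $\|\hat\mu-\hat\nu\|_{p'}$.
\end{proof}

The next lemma is the step that needs $p\ne2$. It says that a random matrix of half the full rank can be cheaply exchanged for a uniformly random one.

\begin{lemma}
\label{lemma:rank}
Let $1\le t\le2s$. Let $\mu_j$ be the law of $\sum_{i=1}^ja_ib_i^\top$, where all $a_i\in\F^{2s}$ and $b_i\in\F^t$ are independent and uniform. Let $\upsilon$ be uniform on $\F^{2s\times t}$. Then $\mu_j\approx\upsilon\;[5s/k,k^{46s^2}]$ for $j\in\{s-1,s\}$.
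\end{lemma}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

We now define random matrices $Z_L\in\F^{s\times2^L}$ recursively. The column $Z_0$ is uniform, and
\begin{align}
Z_{L+1}=[\,A_0Z_L\;\;\;A_1Z_L\,], \label{equ:Z}
\end{align}
where $A_0,A_1\in\F^{s\times s}$ are fresh independent uniform matrices. Thus $Z_L$ takes at most $k^{2s^2(L+1)}$ values, in a space with $k^{s2^L}$ elements. Its law is nevertheless almost invariant under changes of a column.

\begin{lemma}
\label{lemma:invariant}
If a fixed $E\in\F^{s\times2^L}$ has at most one nonzero column, then $Z_L\approx Z_L+E\;[20sL/k,k^{50s^2L}]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:invariant}.
\end{proof}

\subsection{Construction of assemblies}

\begin{proposition}
\label{prop:assembly}
(i) For $p\neq2$, there is an integer $C_0\ge1$ such that an $(M,k^{C_0L},C_04^L/k)$-assembly exists whenever $L\ge1$, $k\ge16$ is a power of two, and $M\le k^{2^L}$.

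(ii) For $p\in\{1,\infty\}$ and $M,m\ge2$, an $(M,m,3\sqrt{\ln M/m})$-assembly exists.
\end{proposition}
\begin{proof}
(i) Put $d=s2^L$. Let $\nu$ be the law of $Z_L$ on $\F^d$, and $K=K_\nu$. Adding an independent uniform element of $\F$ to coordinate $j$ multiplies $K(a,b)$ by the indicator of $a_j=b_j$. By Lemma~\ref{lemma:invariant} and Lemma~\ref{lemma:rules}(b), the matrix
\begin{align}
D_j(a,b)=K(a,b)\,\mathbf{1}[a_j\ne b_j] \nonumber
\end{align}
is the sum of a balanced list of at most $J=k^{50s^2L+1}$ terms with cost at most $\epsilon_0=20sL/k$.

For a word $\pi$ over $\F$ of length $|\pi|\le d$, let a superscript $\pi$ set to zero all rows and columns whose index does not begin with $\pi$. Then $K^a=e_ae_a^\top$ for a word $a$ of length $d$, and for shorter words
\begin{align}
K^\pi=\sum_{c\in\F}K^{\pi c}+D_{|\pi|+1}^\pi. \label{equ:tree}
\end{align}
The list of a word of length $d$ is its unit. The list of a shorter word $\pi$ consists of the lists of the words $\pi c$, followed by the terms of $D_{|\pi|+1}$ restricted in the same way. By (\ref{equ:tree}), this list sums to $K^\pi$. We use the list of the empty word, whose sum $K$ has unit diagonal.

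An initial segment consists of the complete lists of at most $k$ words of each length $1,\ldots,d$, and at most $J$ further terms. Its sum has rank at most $kd\,k^{2s^2(L+1)}+J$. Each index has $d$ proper prefixes, so it meets at most $d$ of the balanced lists. Hence the corrections have cost at most $d\epsilon_0\le20s^24^L/k$.

Finally, keep any $M$ indices and discard the words that are not prefixes of them. At most $M(1+dJ)$ terms remain. The stated bounds follow for a large enough $C_0$.

(ii) Let $\epsilon=3\sqrt{\ln M/m}$. By Hoeffding's inequality and a union bound over random sign vectors, there are $M$ unit vectors in $\R^{m-1}$ with pairwise inner products at most $\epsilon$ in absolute value. Let $K$ be their Gram matrix. For $p=1$, list $e_be_b^\top$ and then $(Ke_b-e_b)e_b^\top$, for $b=1,\ldots,M$. The corrections have cost at most $\epsilon$, the partial sums have rank at most $m$, and the total is $K$. For $p=\infty$, transpose all terms.
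\end{proof}

\begin{remark}
Part (i) also bears on the uniform approximation property of $L_p$ for $1<p<\infty$, $p\ne2$ (see \cite{JS}). Take an assembly for the exponent $p'$, with total $K$. Suppose that an operator $U$ on $\ell_p^M$ has norm at most $1/(2\epsilon)$ and is the identity on the column space of $K$, which has dimension at most $m$. H\"older's inequality gives $\sum\|c_t\|_{p'}\|w_t\|_p\le\epsilon M$ over the corrections. Hence $M=\mathrm{tr}(UK)\le\mathrm{tr}\,U+M/2$, and $\mathrm{rank}\,U\ge\epsilon M$. For fixed $\epsilon$, take $k$ of order $4^L$ and $M=k^{2^L}$. The rank is then at least $\exp(\exp(\Omega(\sqrt{\log m})))$, so the uniformity function of $L_p$ is not polynomial. An exponential bound is known for $L_1$ \cite{FJS}. We are not aware of an earlier superpolynomial bound for $1<p<\infty$.
\end{remark}

\section{Memory Lower Bounds for Recursive Filters}
\label{sec:lower}

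In this section, we first use an assembly to build a penalty on a scalar whose weight is hidden from any filter with small memory. Using hidden penalties as the elements of another such construction multiplies the uncertainty. We then realize the result as a state-space model and derive the main theorems.

\subsection{Penalties with hidden weights}

A \emph{template} is an ordered list of linear forms $\ell_1,\ell_2,\ldots$ in a finite vector $x$ of real variables. One variable $\zeta$ is the \emph{terminal}. A variable is \emph{live} from the first to the last form in which it occurs, and the terminal is always live. The \emph{width} is the largest number of variables live at one form.

A \emph{mask} is a bit string $\omega$ that specifies which forms are kept. Put $\|x\|_\omega=\|(\omega_i\ell_i(x))_i\|_p$. The mask is \emph{$B$-light} if some $x$ with $\zeta=1$ and $\|x\|_\infty\le B$ has $\|x\|_\omega\le1$. It is \emph{$g$-heavy} if $\|x\|_\omega\ge g|\zeta|$ for all $x$.

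A \emph{reader} processes the bits of a mask once, in order, with an $S$-bit state and arbitrary deterministic, position-dependent updates. Two distributions of masks are \emph{$\delta$-indistinguishable} if, for each reader, the two laws of its final state have total variation distance at most $\delta$.

\begin{lemma}
\label{lemma:hidden}
Suppose that a $(6S,m,\epsilon)$-assembly exists with $1/m\le\epsilon\le1$. For an integer $r\ge2$, put
\begin{align}
N=48rSm^2,\qquad g=1/(2r\epsilon). \label{equ:Ng}
\end{align}
For each $h\ge1$, there is a template with $N^h$ forms, width at most $6hrm$, and coefficients at most $N^{2h}$ in absolute value. It has a distribution $\mathcal D_0$ of $N$-light masks and a distribution $\mathcal D_1$ of $g^h$-heavy masks that are $2N^{h-1}2^{-r}$-indistinguishable.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hidden}.
\end{proof}

\subsection{Reformulation as a state-space model}

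\begin{proposition}
\label{prop:reduction}
In Lemma~\ref{lemma:hidden}, take $r=\lceil\log T\rceil$. If $6hrm\le n$ and $3N^h\le T$, then $\alpha_p(n,T,S)\ge g^h/12$.
\end{proposition}
\begin{proof}
List two copies of the template, with separate nonterminal variables. The first has terminal $\zeta$. In the second, replace the terminal by $1-\zeta$. For $\beta\in\{0,1\}$, draw their masks independently from $\mathcal D_\beta$ and $\mathcal D_{1-\beta}$. Pad with zero forms to obtain affine forms $\ell_1,\ldots,\ell_{T-1}$ and a mask $\omega$. All coefficients and constant terms are at most $T^2$ in absolute value.

The variables are live on time intervals, and at most $n$ are live together. We can therefore assign a state coordinate to each variable for its whole interval. The first coordinate holds $\zeta$ at times $1,\ldots,T$. In these coordinates write $\ell_l=a_l^\top z_l-\bar y_l$. With $\eta=T^{-6}$, set
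\begin{align}
H_l=\begin{bmatrix}\omega_la_l^\top\\ \eta I\end{bmatrix},\qquad y_l=\begin{bmatrix}\omega_l\bar y_l\\0\end{bmatrix}, \label{equ:hard}
\end{align}
where $a_0=0$ and $\omega_0=\bar y_0=1$. The matrices $F_l$ and $G_l$ are diagonal. Their entries are $1$ and $\eta$, respectively, in a coordinate that holds the same variable at times $l$ and $l+1$. In the other coordinates they are $0$ and $1/\eta$. Since $v_0=e_1$, we have $V^\star\ge1$, and Assumption~\ref{ass:range} holds.

We first bound $V^\star$. Choose $\zeta=1-\beta$, so that the light copy has terminal one and the heavy copy has terminal zero. Use the vector from the definition of lightness in the light copy, and zero for all other variables and unused coordinates. The masked forms contribute norm at most one, and so does $v_0$. The remaining $2nT$ noise entries are at most $\eta N$ each. Hence $V^\star\le3$.

Conversely, consider a trajectory that ends at $\hat z$ and has noise norm $c$. Give each variable the value of its coordinate at the end of its interval, so that $\zeta=\hat z(1)$. A coordinate moves by at most $\eta Tc$ during an interval. The resulting $x$ therefore satisfies
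\begin{align}
|\omega_l\ell_l(x)|\le|v_l(1)|+nT^3\eta c,\qquad\textrm{and so}\qquad\|x\|_\omega\le c+nT^4\eta c\le2c. \nonumber
\end{align}
If $V(\hat z)\le\alpha V^\star$, the heavy copy now gives $g^h|\hat z(1)-(1-\beta)|\le6\alpha$. For $\alpha<g^h/12$, comparing $\hat z(1)$ with $1/2$ reveals $\beta$. A filter with such a ratio thus distinguishes the two cases with advantage at least $1/3$.

On these records, step $l$ depends only on $\omega_l$. After its random choices are fixed, the filter is a reader. Changing the two masks one at a time bounds its advantage by $4N^{h-1}2^{-r}\le4/(3N)<1/3$, which is a contradiction.
\end{proof}

\subsection{Main results}

The records (\ref{equ:hard}) are described by fewer than $T$ bits. Our first result says that a filter needs nearly that much memory.

\begin{theorem}
\label{thm:memory}
For each $p\in[1,\infty]\setminus\{2\}$, there is a constant $C$ with the following property. If $\alpha\ge1$ and $n\ge(\alpha\log T)^{C\log\log T}$, then every filter with ratio $\alpha$ has $S>T/n^2$. In particular, a constant ratio requires $T^{1-o(1)}$ bits in dimension $(\log T)^{O(\log\log T)}$.
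\end{theorem}
\begin{proof}
Suppose that $S\le T/n^2$. Take $r=\lceil\log T\rceil$ and $L=\lceil\log\log T\rceil$, and let $k$ be the least power of two exceeding $24\alpha rC_04^L$. Then $k\le(\alpha\log T)^4$ and $k^{2^L}\ge6S$. Proposition~\ref{prop:assembly}(i) gives an assembly with $m=k^{C_0L}$ and $g>12\alpha$. For large $C$ we have $6rm\le n$, and then $3N=144rSm^2\le n^2S\le T$. Proposition~\ref{prop:reduction} with $h=1$ yields $\alpha_p(n,T,S)>\alpha$.
\end{proof}

Our second result quantifies the accumulation of errors when the memory is smaller.

\begin{theorem}
\label{thm:ratio}
For each $p\in[1,\infty]\setminus\{2\}$, there are constants $c,C>0$ with the following property. Let $n\ge(\log T)^{C\log\log T}$ and $S=n^\lambda\le T^{1/3}$, with $\lambda\ge4$. Then
\begin{align}
T^{c/(\lambda\log\lambda)}\le\alpha_p(n,T,S)\le T^{C/\lambda}. \label{equ:tradeoff}
\end{align}
If in addition $p\in\{1,\infty\}$, $\lambda\to\infty$ and $S=T^{o(1)}$, then
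\begin{align}
\alpha_p(n,T,S)=T^{(1+o(1))/(2\lambda)}. \label{equ:sharp}
\end{align}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $h=\lceil\log T/((\lambda-3)\log n)\rceil$. The memory is $O(n^{\lambda-1}\log^3T)\le S$, and the ratio $(2\sqrt n)^h$ gives both upper bounds.

For the lower bound in (\ref{equ:tradeoff}), let $r=\lceil\log T\rceil$, and let $L\ge1$ be least with $2^L\ge8C_0\lambda L$. Then $L=O(\log\lambda)=O(\log\log T)$. Let $k$ be the largest power of two with $m=k^{C_0L}\le\sqrt n$. For large $C$,
\begin{align}
\log k\ge\frac{\log n}{4C_0L},\qquad k^{2^L}\ge S^2\ge6S,\qquad g=\frac{k}{2rC_04^L}\ge12\sqrt k. \nonumber
\end{align}
The last inequality holds because $r4^L$ is at most a fixed power of $\log T$, while $k\ge(\log T)^{\Omega(C)}$. Take $h=\lfloor\log T/(3\log S)\rfloor\ge1$. We have $6hrm\le6r^2\sqrt n\le n$ and $3N\le144rSn\le S^3$. Propositions~\ref{prop:assembly}(i) and \ref{prop:reduction} give
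\begin{align}
\log\alpha_p(n,T,S)\ge\frac h2\log k\ge\frac{\log T}{48C_0L\lambda}. \nonumber
\end{align}

For (\ref{equ:sharp}), use Proposition~\ref{prop:assembly}(ii) with $m=\lfloor n/(6r^2)\rfloor$. Now $g\ge12\sqrt n/\log^3T$ and $3N\le n^2S$. Proposition~\ref{prop:reduction} applies with $h=\lfloor\log T/((\lambda+2)\log n)\rfloor\le r$. It gives $\alpha_p\ge(\sqrt n/\log^3T)^h=T^{(1-o(1))/(2\lambda)}$.
\end{proof}

The lower bounds extend to common losses that are not homogeneous.

\begin{corollary}
Let $\rho:\R\to[0,\infty)$ be even and convex. Suppose that $\rho(\gamma t)/\rho(\gamma)\to|t|^p$ for every $t$, either as $\gamma\to\infty$ or as $\gamma\downarrow0$, with $p\in[1,\infty)\setminus\{2\}$. Replace the norm in (\ref{equ:arrival}) by the sum of $\rho$ over the noise entries, and allow a common rescaling of the measurements. Then the lower bounds of Theorems~\ref{thm:memory} and \ref{thm:ratio} apply to any filter with ratio $\alpha$ for this cost, with $2\alpha^{1/p}$ in place of its ratio. This covers the Huber, Vapnik and elastic net losses, with $p=1$.
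\end{corollary}
\begin{proof}
Multiply the measurements in (\ref{equ:hard}) by $\gamma$, and divide the estimate by $\gamma$. The convex functions $e\mapsto\sum_i\rho(\gamma e(i))/\rho(\gamma)$ converge to $\|e\|_p^p$ uniformly on bounded sets, and they are nondecreasing along rays. Recall that $1\le V^\star\le3$. The normalized optimum is thus at most $(1+o(1))(V^\star)^p$, while any noise vector with $\|e\|_p\ge2\alpha^{1/p}V^\star$ has normalized cost at least $(2^p-o(1))\alpha(V^\star)^p$. For a suitable $\gamma$, the filter therefore has $\ell_p$ ratio $2\alpha^{1/p}$ on the records (\ref{equ:hard}). These are the only records used in the lower bounds.
\end{proof}

\subsection{Relation to PDMM}

Consider a causal version of PDMM that keeps the last $\kappa$ nodes of the growing chain, with their messages and weighting matrices, at $B$ bits per number. It may choose the weights by any rule based on what it has stored, and iterate any number of times within the window. Such a method is a filter (\ref{equ:filter}) with $S=O(\kappa n^2B)$. The same holds for moving horizon estimation with a quadratic arrival cost.

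For quadratic costs, the weights of \cite{ZKH} make a window of one node sufficient. For $p\ne2$ and a constant ratio, Theorem~\ref{thm:memory} forces $\kappa B=\Omega(T/n^4)$ in its range of dimensions. No tuning removes this gap. A richer family of messages with polynomially many parameters changes only the power of $n$.

\begin{remark}
These are worst-case bounds for memory measured in bits. The hard models are time-varying, have condition numbers polynomial in $T$, and do not forget their past. The bounds therefore do not conflict with guarantees such as \cite{Hamam}. Some growth of $n$ with $T$ is also necessary. Using polytopes of accuracy $1+1/\log T$ instead of ellipsoids in Appendix~\ref{app:upper}, with $h=\lceil\log T\rceil$, gives a constant ratio with $(\log T)^{O(n)}$ bits.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}

Among the $\ell_p$ noise models, only the Gaussian one admits a recursive filter with a constant ratio and memory polynomial in $n$ and $\log T$. For every other $p$, a constant ratio can require almost as much memory as the record itself, and polynomial memory can cost a power of the horizon. The finite-memory property that PDMM shares with the Kalman filter is thus specific to $p=2$.

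Two quantitative questions remain for $1<p<\infty$. One is whether Theorem~\ref{thm:memory} holds in dimension $(\log T)^{O(1)}$ for a constant ratio, as it does for $p\in\{1,\infty\}$ by Proposition~\ref{prop:assembly}(ii). The other is whether the factor $\log\lambda$ in (\ref{equ:tradeoff}) can be removed. It would also be useful to know the memory needed for time-invariant models with no missing measurements.

\appendices

\section{Proof for Theorem~\ref{thm:upper}}
\label{app:upper}

We add a scalar $\tau$ to make the costs homogeneous, and define
\begin{align}
R_l(z_l,z_{l+1},\tau)=\big\|\big(G_l^{-1}(z_{l+1}-F_lz_l),\;\tau y_l-H_lz_l,\;\tau/T^2\big)\big\|_p. \nonumber
\end{align}
To \emph{merge} functions attached to consecutive time intervals, take the $\ell_p$ norm of their values and minimize over the shared states, keeping $\tau$ fixed. Merging is associative and monotone, and commutes with a common positive factor. Let $R_I$ be the merge of the $R_l$ over an interval $I$.

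Each $R_I$ is a norm on $\R^{2n+1}$ within a factor $T^{O(1)}$ of the Euclidean norm. For one step, this follows from Assumption~\ref{ass:range} by solving for $\tau$, $z_l$ and $z_{l+1}$ in that order. For an interval, its first and last steps give the lower bound, and setting the interior states to zero gives the upper bound. Also,
\begin{align}
V(z)\le R_{[0,T)}(0,z,1)\le V(z)+1/T\le(1+1/T)V(z). \label{equ:RV}
\end{align}

A \emph{message of distortion $D$} for $I$ is a norm $Q$, given by a positive definite quadratic form, with $Q\le R_I\le DQ$. The merge of such messages satisfies the same inequalities for the union of their intervals. By John's theorem \cite{John}, every norm on $\R^{2n+1}$ is within a factor $\sqrt{2n+1}$ of a norm given by a quadratic form. Replacing a merge by such a norm, and rounding its matrix, multiplies the distortion by at most $1.9\sqrt n$. Over $h$ such replacements, all norms stay within $T^{O(h)}$ of the Euclidean norm. Hence $O(hn^2\log T)$ bits per message suffice.

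Let $b=\lceil T^{1/h}\rceil$. The filter turns each new $R_l$ into a message of level one. Whenever it holds $b$ messages of a level $j<h$, it replaces them by one message of level $j+1$. It holds at most $hb$ messages, each of distortion at most $(1.9\sqrt n)^h$. At the end, it merges them and minimizes over $z_T$, with $z_0=0$ and $\tau=1$. By (\ref{equ:RV}), the ratio is at most $(1+1/T)(1.9\sqrt n)^h\le(2\sqrt n)^h$.

For $p=2$, every merge is already given by a quadratic form. We keep one message and round it with distortion $1+T^{-2}$ at each step. This is a finite-precision Kalman filter in information form, and it has the stated ratio and memory.

\section{Proof for Lemma~\ref{lemma:rank}}
\label{app:rank}

We first link $\mu_j$ to $\mu_{j+1}$ for $s-1\le j<5s$. Let $\varrho_j$ and $\varrho_{j+1}$ be uniform on the matrices of rank $j$ and $j+1$, respectively, in $\F^{(j+1)\times(j+1)}$. Put $f=\hat\varrho_j-\hat\varrho_{j+1}$.

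At least half of these square matrices are invertible. At least a fraction $1/(2k)$ have rank $j$, since it suffices that the first $j$ rows are independent and the last lies in their span. The two supports are disjoint, so Parseval's identity gives
\begin{align}
\|f\|_2^2\le2k+2\le4k. \nonumber
\end{align}
We have $f(0)=0$, and $f(QY)=f(Y)$ for each invertible $Q$. The orbit of a nonzero $Y$ has at least $k^{j+1}-1\ge k^j$ elements, because a nonzero column can be mapped to any nonzero vector. Hence $\|f\|_\infty\le k^{-j/2}\|f\|_2$. Since $1/2-1/q=\vartheta$ and $j\vartheta\ge2$,
\begin{align}
\|f\|_q\le\|f\|_2^{2/q}\|f\|_\infty^{1-2/q}\le2\sqrt k\,k^{-j\vartheta}\le1/k. \nonumber
\end{align}
Lemma~\ref{lemma:rules}(d) gives $\varrho_j\approx\varrho_{j+1}\;[1/k,k^{25s^2}]$.

Apply the map $X\mapsto AXB^\top$, and average over all $A\in\F^{2s\times(j+1)}$ and $B\in\F^{t\times(j+1)}$. There are at most $k^{20s^2}$ pairs. A fixed $X$ of rank $i$ can be written as $Q_1\mathrm{diag}(I_i,0)Q_2$ with $Q_1,Q_2$ invertible. Since $AQ_1$ and $BQ_2^\top$ are again independent and uniform, $AXB^\top$ has law $\mu_i$. Lemma~\ref{lemma:rules}(b) and (c) yield
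\begin{align}
\mu_j\approx\mu_{j+1}\;[1/k,k^{45s^2}]. \nonumber
\end{align}

We next link $\mu_{5s}$ to $\upsilon$. For uniform $a$ and $b$, we have $\mathbb E\chi(a^\top Yb)=\Pr(Yb=0)=k^{-\mathrm{rank}\,Y}$. Thus $\hat\mu_{5s}(Y)=k^{-5s\,\mathrm{rank}\,Y}$, while $\hat\upsilon$ is the indicator of $Y=0$. At most $k^{4si}$ matrices in $\F^{2s\times t}$ have rank $i$. Therefore
\begin{align}
\|\hat\mu_{5s}-\hat\upsilon\|_q\le\|\hat\mu_{5s}-\hat\upsilon\|_1\le\sum_{i\ge1}k^{-si}\le1/k, \nonumber
\end{align}
and $\mu_{5s}\approx\upsilon\;[1/k,k^{4s^2}]$. There are at most $4s+2\le5s$ links in all, and Lemma~\ref{lemma:rules}(a) gives the claim.

\section{Proof for Lemma~\ref{lemma:invariant}}
\label{app:invariant}

We use induction on $L$. For $L=0$, the two laws coincide.

For the step from $L$ to $L+1$, rearrange each $s\times2^{L+1}$ matrix by placing its right half below its left half. Then $Z_{L+1}$ becomes $AZ_L$, where $A\in\F^{2s\times s}$ is uniform and independent of $Z_L$. The matrix $E$ becomes $a_*e_j^\top$ for some $a_*\in\F^{2s}$ and some $j$. Let $A_*$ be $A$ with its first column replaced by $a_*$.

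We can write $Z_L=BY$, where $B\in\F^{s\times t}$ is uniform, $t\le2s$, and $Y$ is independent of $B$ and takes at most $k^{2s^2L}$ values. For $L=0$, take $t=1$ and $Y=1$. For $L\ge1$, (\ref{equ:Z}) gives this form with $t=2s$ and $Y=\mathrm{diag}(Z_{L-1},Z_{L-1})$.

The product $AB$ has law $\mu_s$. Given the first row of $B$, which takes at most $k^{2s}$ values, the law of $A_*B$ is a translate of $\mu_{s-1}$. The uniform law is invariant under translations. Lemmas~\ref{lemma:rank} and \ref{lemma:rules} therefore give
\begin{align}
AB\approx A_*B\;[10s/k,2k^{48s^2}]. \nonumber
\end{align}
Multiplying by $Y$ and averaging over its values, we obtain
\begin{align}
AZ_L\approx A_*Z_L\;[10s/k,2k^{48s^2+2s^2L}]. \label{equ:swap}
\end{align}
Next, apply the induction hypothesis to $e_1e_j^\top$, multiply by $A_*$, and average over $A_*$. Since $A_*e_1=a_*$,
\begin{align}
A_*Z_L\approx A_*Z_L+E\;[20sL/k,k^{50s^2L+2s^2}]. \label{equ:shift}
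\end{align}
Finally, translating (\ref{equ:swap}) by $E$ links $A_*Z_L+E$ to $AZ_L+E$. The three links have total cost at most $20s(L+1)/k$. Their total length is at most $5k^{50s^2L+48s^2}\le k^{50s^2(L+1)}$.

\section{Proof for Lemma~\ref{lemma:hidden}}
\label{app:hidden}

We build the template for $h=1$ from components called switches, show that it hides its weight, and then nest it. Put $M=6S$ and $\Lambda=N/\epsilon$.

\subsection{A switch}

Let $w_tc_t^\top$, $t\in[J]$, be the assembly. Scale its corrections so that the norms of $(c_t(b))_t$ and $(w_t(a))_t$ in (\ref{equ:cost}), taken over the corrections, are at most $1$ and $\epsilon$. Let $\mathcal C_t\subseteq\R^M$ be the column space of the $t$th partial sum. Then $\dim\mathcal C_t\le m$ and $\mathcal C_t\subseteq\mathcal C_{t-1}+\R w_t$, where $\mathcal C_0=\{0\}$.

A \emph{switch} with scalar argument $f$ has variables $\theta_t\in\R$ and $\xi_t\in\mathcal C_t$ for $t\in[J]$. Each $\xi_t$ is represented in an orthonormal basis of $\mathcal C_t$, and $\xi_0=0$. The \emph{body} of the switch lists the following forms for $t=1,\ldots,J$:
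\begin{itemize}
\item the at most $m+1$ coordinates of $\Lambda(\xi_t-\xi_{t-1}-\theta_tw_t)$ in an orthonormal basis of $\mathcal C_{t-1}+\R w_t$;
\item the form $\theta_t$ if term $t$ is a correction, or the form $\Lambda\theta_t$, called \emph{lock $a$}, if it is the unit $e_ae_a^\top$.
\end{itemize}
The switch also has the forms $\Lambda(f-\xi_J(b))$, $b\in[M]$, called \emph{probes}. In total it has at most $mM(m+2)+M\le4Mm^2$ forms. Its coefficients are at most $\Lambda\sqrt M\le N^2$ in absolute value.

Our masks keep exactly one probe $b$, some of the locks, and all other forms. Let $W$ denote the $\ell_p$ norm of the kept forms of the switch.

Suppose that lock $b$ is dropped. Set $\theta_t=fc_t(b)$, and let $\xi_t$ be $f$ times column $b$ of the $t$th partial sum. All kept forms then vanish, except the forms $\theta_t$ of the corrections. Hence $W\le|f|$. The entries of the partial sums are at most $1+\epsilon$ by H\"older's inequality, so all variables are at most $2\sqrt M|f|$ in absolute value.

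Suppose instead that lock $b$ is kept, and let $t_b$ be the position of $e_be_b^\top$. The other units have $w_t(b)=0$. Thus, for any values of the variables,
\begin{align}
f=\big(f-\xi_J(b)\big)+\sum_{t=1}^J(\xi_t-\xi_{t-1}-\theta_tw_t)(b)+\theta_{t_b}+\sum_{t\textrm{ a correction}}\theta_tw_t(b). \nonumber
\end{align}
The first three parts together are at most $NW/\Lambda=\epsilon W$ in absolute value. The last is at most $\epsilon W$ by H\"older's inequality. Consequently,
\begin{align}
|f|\le2\epsilon W. \label{equ:closed}
\end{align}

\subsection{The template for $h=1$}

Introduce variables $x_1,\ldots,x_{r-1}$, and put $x_0=x_r=\zeta$. For $j\in[r]$ and $i\in\{0,1\}$, take a switch $(j,i)$ with argument
\begin{align}
f_{j,i}=\big(x_{j-1}+(-1)^ix_j\big)/2. \nonumber
\end{align}
List all bodies in increasing order of $j$, and then all probes. Divide every form by $r^{1/p}$, and pad with zero forms to length $8rMm^2=N$. The live variables are among the $2r$ vectors $\xi_J$, the current $\xi_{t-1},\xi_t,\theta_t$, and the $x_j$. The width is at most $2rm+2m+1+r\le6rm$.

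Draw tables $A_j\in\{0,1\}^M$ and indices $b_j\in[M]$, all independent and uniform. In switch $(j,i)$, keep probe $b_j$, and keep lock $a$ exactly when $A_j(a)\ne i$. Put $i_j=A_j(b_j)$, and let $\beta$ be the parity of $i_1+\cdots+i_r$. We define $\mathcal D_0$ and $\mathcal D_1$ as the laws of the mask given $\beta=0$ and $\beta=1$.

If $\beta=0$, we may set $\zeta=1$ and $x_j=(-1)^{i_j}x_{j-1}$ for all $j$. Switch $(j,i_j)$ has argument $\pm1$, and its lock $b_j$ is dropped. The other switch of the pair has argument zero, and we set its variables to zero. This shows that the mask is $N$-light.

If $\beta=1$, use the identity $|x_j-(-1)^{i_j}x_{j-1}|=2|f_{j,1-i_j}|$. The signs multiply to $-1$ and $x_r=x_0=\zeta$, so the triangle inequality gives $|\zeta|\le\sum_j|f_{j,1-i_j}|$. Each switch $(j,1-i_j)$ keeps its lock $b_j$. Let $W_j$ be its norm before the division by $r^{1/p}$. By (\ref{equ:closed}),
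\begin{align}
|\zeta|\le2\epsilon\sum_{j=1}^rW_j\le2\epsilon r^{1/p'}\|(W_j)_j\|_p\le2\epsilon r\|x\|_\omega. \nonumber
\end{align}
The mask is therefore $g$-heavy.

\subsection{Indistinguishability}

Fix a reader, and let $\sigma_j$ be its state after the bodies of pair $j$. Then $\sigma_j$ is a function of $(\sigma_{j-1},A_j)$. The final state is a function of
\begin{align}
Y=(\sigma_0,\ldots,\sigma_r,b_1,\ldots,b_r). \nonumber
\end{align}
Given $Y$, the tables are independent, and $A_j$ is uniform among the tables that lead from $\sigma_{j-1}$ to $\sigma_j$. Hence
\begin{align}
\big|\mathbb E[(-1)^\beta\mid Y]\big|=\prod_{j=1}^r\Delta_j,\qquad \Delta_j=\big|\mathbb E[(-1)^{i_j}\mid\sigma_{j-1},\sigma_j,b_j]\big|. \nonumber
\end{align}
Condition on $\sigma_0,\ldots,\sigma_{j-1}$ and $b_1,\ldots,b_{j-1}$. The entries of $A_j$ remain independent and uniform. In nats, the mutual informations therefore satisfy
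\begin{align}
\sum_{b\in[M]}I(A_j(b);\sigma_j)\le I(A_j;\sigma_j)\le S\ln2. \nonumber
\end{align}
Since $b_j$ is independent of $(A_j,\sigma_j)$, Pinsker's inequality bounds the conditional mean of $\Delta_j^2$ by $2S\ln2/M\le1/4$. The conditional mean of $\Delta_j$ is thus at most $1/2$, and iterating gives $\mathbb E\prod_j\Delta_j\le2^{-r}$.

The bit $\beta$ is uniform. Hence $\mathbb E\,|\mathbb E[(-1)^\beta\mid Y]|$ equals the total variation distance between the two conditional laws of $Y$. This shows that $\mathcal D_0$ and $\mathcal D_1$ are $2^{-r}$-indistinguishable.

\subsection{Nesting}

For $h\ge2$, replace each form $\ell_i$ of the depth-one template by a block containing a fresh copy of the template of depth $h-1$, with $\ell_i$ substituted for its terminal. Lengths and coefficient bounds multiply, and width bounds add.

To sample $\mathcal D_\beta$, draw an outer mask $\omega$ and inner masks $\omega^{(1)},\ldots,\omega^{(N)}$ independently, all of type $\beta$. Block $i$ receives the mask $\omega_i\omega^{(i)}$.

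For $\beta=0$, take an outer vector $x$ that witnesses lightness. In block $i$, use the inner witness multiplied by $\omega_i\ell_i(x)$. These multipliers have $\ell_p$ norm at most one, so the combined mask is $N$-light.

For $\beta=1$, block $i$ has norm at least $g^{h-1}|\omega_i\ell_i(x)|$. The total norm is thus at least $g^h|\zeta|$.

Let $\delta_h$ be the largest total variation distance that a reader achieves at depth $h$. Change the types of the inner masks one at a time. After the other masks are fixed, each change is seen through a reader for depth $h-1$, so it contributes at most $\delta_{h-1}$. Then change the type of the outer mask. After the inner masks are fixed, processing block $i$ is an update that depends only on the state and on $\omega_i$. This change therefore contributes at most $\delta_1$. We conclude that
\begin{align}
\delta_h\le N\delta_{h-1}+\delta_1\le(1+N+\cdots+N^{h-1})2^{-r}\le2N^{h-1}2^{-r}. \nonumber
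\end{align}

\begin{thebibliography}{99}

\bibitem{Kalman} R.~E. Kalman, ``A new approach to linear filtering and prediction problems,'' \emph{J. Basic Engineering}, vol.~82, 1960.

\bibitem{Aravkin} A.~Aravkin, J.~V. Burke, L.~Ljung, A.~Lozano, and G.~Pillonetto, ``Generalized Kalman smoothing: Modeling and algorithms,'' \emph{Automatica}, vol.~86, 2017.

\bibitem{Schweppe} F.~C. Schweppe, ``Recursive state estimation: Unknown but bounded errors and system inputs,'' \emph{IEEE Trans. Automatic Control}, vol.~13, 1968.

\bibitem{Rao} C.~V. Rao, J.~B. Rawlings, and J.~H. Lee, ``Constrained linear state estimation---a moving horizon approach,'' \emph{Automatica}, vol.~37, 2001.

\bibitem{Lange} R.-J. Lange, ``Bellman filtering and smoothing for state-space models,'' arXiv:2008.11477, 2020.

\bibitem{Kuhn} W.~K\"uhn, ``Rigorously computed orbits of dynamical systems without the wrapping effect,'' \emph{Computing}, vol.~61, 1998.

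\bibitem{Hamam} T.~Hamam and J.~Romberg, ``Streaming solutions for time-varying optimization problems,'' \emph{IEEE Trans. Signal Processing}, vol.~70, 2022.

\bibitem{ZKH} G.~Zhang, W.~B. Kleijn, and R.~Heusdens, ``On relationship between primal-dual method of multipliers and Kalman filter,'' arXiv:1708.06881, 2017.

\bibitem{PDMM} G.~Zhang and R.~Heusdens, ``Distributed optimization using the primal-dual method of multipliers,'' \emph{IEEE Trans. Signal and Information Processing over Networks}, vol.~4, 2018.

\bibitem{HMS} M.~Hazewinkel, S.~I. Marcus, and H.~J. Sussmann, ``Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem,'' \emph{Systems \& Control Letters}, vol.~3, 1983.

\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, and V.~Milman, ``Approximation of zonoids by zonotopes,'' \emph{Acta Math.}, vol.~162, 1989.

\bibitem{WY23} D.~P. Woodruff and T.~Yasuda, ``Online Lewis weight sampling,'' in \emph{Proc. SODA}, 2023.

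\bibitem{LWW} Y.~Li, R.~Wang, and D.~P. Woodruff, ``Tight bounds for the subspace sketch problem with applications,'' \emph{SIAM J. Computing}, vol.~50, 2021.

\bibitem{WY22} D.~P. Woodruff and T.~Yasuda, ``High-dimensional geometric streaming in polynomial space,'' in \emph{Proc. FOCS}, 2022.

\bibitem{Sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Automatic Control}, vol.~49, 2004.

\bibitem{BS} J.~L. Bentley and J.~B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol.~1, 1980.

\bibitem{KNR} I.~Kremer, N.~Nisan, and D.~Ron, ``On randomized one-round communication complexity,'' \emph{Computational Complexity}, vol.~8, 1999.

\bibitem{AV} S.~Assadi and Vishvajeet N, ``Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma,'' in \emph{Proc. STOC}, 2021.

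\bibitem{Kwapien} S.~Kwapie\'n, ``On operators factorizable through $L_p$ space,'' \emph{M\'em. Soc. Math. France}, vol.~31--32, 1972.

\bibitem{Enflo} P.~Enflo, ``A counterexample to the approximation problem in Banach spaces,'' \emph{Acta Math.}, vol.~130, 1973.

\bibitem{Davie} A.~M. Davie, ``The approximation problem for Banach spaces,'' \emph{Bull. London Math. Soc.}, vol.~5, 1973.

\bibitem{LdlS} V.~Lafforgue and M.~de~la Salle, ``Noncommutative $L^p$-spaces without the completely bounded approximation property,'' \emph{Duke Math. J.}, vol.~160, 2011.

\bibitem{JS} W.~B. Johnson and G.~Schechtman, ``Finite dimensional subspaces of $L_p$,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

\bibitem{FJS} T.~Figiel, W.~B. Johnson, and G.~Schechtman, ``Factorizations of natural embeddings of $l_p^n$ into $L_r$, I,'' \emph{Studia Math.}, vol.~89, 1988.

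\bibitem{John} F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}. Interscience, 1948.

\end{thebibliography}

\end{document}
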